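# Tail index and extreme expectile estimation in heteroscedastic regression models with few replicates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Residual-based extreme value methods in the model $Y=g(X)+\sigma(X)\varepsilon$ need accurate estimates of $g$ and $\sigma$. We ask what can be done when these functions are unrestricted and each of $n$ covariate values is observed a fixed number $m$ of times. The Hill estimator of leave-one-out residuals then misses the extreme value index $\gamma$ of the noise whenever $(m-2)\gamma<1$. We show that three replicates nevertheless suffice, and that two do not. We assume that the noise has a sufficiently smooth density, a Hall-type right tail with $\gamma<1$ and second-order parameter $\rho$ in a range containing $[-1,0)$, and a left tail that is no heavier. The minimax rate for $\gamma$ is then
$$n^{-|\rho|/\{1+2|\rho|+(1-D\gamma)_+\}},\qquad D=m-2,$$
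with $n/\log n$ in place of $n$ when $D\gamma=1$. If $\sigma$ has a bounded $\kappa$th moment and a positive fraction of the locations and log-scales is bounded, the formula holds with $D=m-1+\kappa$ and no logarithm. Replicates need only agree up to a small fixed tolerance. With undersmoothing, our location-scale invariant estimator is asymptotically normal. With exact replicates and an additional sample of diverging size at a target covariate value, it yields consistent estimators of extreme conditional expectiles.

**MSC 2010 subject classifications:** Primary 62G32; secondary 62C20, 62G08, 62G20.

**Keywords and phrases:** Expectiles, heavy tails, heteroscedasticity, incidental parameters, minimax rates, residual-based estimators.

## 1. Introduction

### 1.1. Motivation

In the regression model $Y=g(X)+\sigma(X)\varepsilon$, all conditional tails derive from the tail of $\varepsilon$, so extreme observations can be pooled across covariate values. Girard, Stupfler and Usseglio-Carleve [7] built a general theory of extreme conditional expectile estimation on this principle. They show that estimators based on $k$ top residuals behave like those based on the errors, provided that
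$$\sqrt k\,\max_i\frac{|\widehat\varepsilon_i-\varepsilon_i|}{1+|\varepsilon_i|}\xrightarrow{\mathbb P}0. \tag{1}$$
Their framework allows arbitrary measurable $g$ and $\sigma$, but (1) requires these functions to be well estimated. The residual-based results of [1, 16] likewise start from a consistent regression fit.

Such a fit is not always available. An insurer may follow many policyholders, each with their own level and scale, for a few years only. This is the incidental parameter setting of Neyman and Scott [14]. One might discard the covariates, as in Remark 2 of [7], where $g$ and $\sigma$ are bounded and Breiman's lemma [3] applies. One might also use the theory of heterogeneous extremes [5, 6]. Both routes estimate the tail of the pooled responses, which can be entirely produced by $g$ and $\sigma$.

Our question is therefore: *how many observations per covariate value does it take to see the tail of the noise, and how accurately can it then be estimated?*

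Studentised statistics from small samples are known to have a power tail created by small denominators [10, 17]. It is also a classical theme that such statistics can determine a distribution up to location and scale; see Chapter 13 of [11]. Morozov [13] studies the extremes of individual effects in panels whose length diverges. We are not aware of an estimator, or a lower bound, for the tail index of the noise when locations and scales are unrestricted and groups have bounded size.

### 1.2. Replicates and regression models

Consider three observations $y_1,y_2,y_3$ that share a location and a scale. If $y_3$ is far from the other two, relative to $|y_1-y_2|$, then either the third error is extreme or the first two happen to be close. When $\gamma<1$, the second explanation is overwhelmingly the more likely.

We cancel these coincidences on average. Take a function $\psi$ with vanishing moments and set
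$$T_t(y)=\int_0^\infty\!\!\int_{\mathbb R}\psi\Big(\frac{y_1-a}{b}\Big)\psi\Big(\frac{y_2-a}{b}\Big)\mathbb 1\{y_3>a+tb\}\,\frac{da\,db}{b^2}.$$
This statistic is location-scale invariant. If $\overline F$ is the survival function of $\varepsilon$, its expectation is
$$\int_0^\infty\!\!\int_{\mathbb R}\overline F(a+tb)\,\Big[\mathbb E\,\psi\Big(\frac{\varepsilon-a}{b}\Big)\Big]^2\frac{da\,db}{b^2}.$$
The bracket is a wavelet coefficient of the density of $\varepsilon$. If the density is smooth, it is very small for small $b$, which suppresses the coincidences. It appears squared, so the signal cannot cancel. The expectation of $T_t$ therefore decays like $\overline F(t)$.

Section 2 develops this construction for any $m\ge3$ and extrapolates it to extreme conditional expectiles. Section 3 shows that it attains the minimax rate, and Section 4 discusses the assumptions. Proofs are in the appendices.

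## 2. General theory for tail estimation with few replicates

We observe $n$ groups $Y_i=(Y_{i1},\dots,Y_{im})$, with $m\ge3$ fixed and
$$Y_{ij}=g(x_{ij})+\sigma(x_{ij})\varepsilon_{ij},\qquad\sigma>0.$$
The $\varepsilon_{ij}$ are independent with law $F$. The covariates take values in an arbitrary set. They are deterministic, or independent of all the errors and conditioned upon. Write $g_i=g(x_{im})$ and $\sigma_i=\sigma(x_{im})$.

**Model $(M_1)$** For all $i,j$, $\ |g(x_{ij})-g_i|+|\sigma(x_{ij})-\sigma_i|\le\eta\,\sigma_i$. The $g_i$ and $\sigma_i$ are unrestricted.

**Model $(M_2)$** In addition, for given $\kappa\ge0$ and $M\ge2$, we have $n^{-1}\sum_i\sigma_i^\kappa\le M$, and at least $n/M$ groups satisfy $|g_i|\le M$ and $1/M\le\sigma_i\le M$.

The case $\eta=0$ is that of *exact replicates*. The tolerance $\eta$ will be small but will not tend to 0, so groups may also be made of neighbouring design points. If the $x_{im}$ are i.i.d. copies of $X$ with $\mathbb E\,\sigma(X)^\kappa<\infty$, the extra conditions in $(M_2)$ hold for some $M$ with probability tending to 1.

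Fix an integer $s\ge1$ and constants $\beta>0$ and $L\ge1$, and put $\langle y\rangle=1+|y|$. For $\alpha=1/\gamma>1$, let $\mathcal F(\alpha)$ be the class of centred laws that satisfy the following two conditions.

$\mathcal T$: For some $c_F\in[1/L,L]$ and all $y\ge1$, $\ |\overline F(y)-c_Fy^{-\alpha}|\le Ly^{-\alpha-\beta}$.

$\mathcal S$: The law has a density $f\in C^s(\mathbb R)$ with $|f^{(l)}(y)|\le L\langle y\rangle^{-\alpha-1}$ for $0\le l\le s$.

Condition $\mathcal T$ is the Hall-type condition of [9], with second-order parameter $\rho=-\beta\gamma$. Set
$$p=m-2,\qquad q=2\lfloor(m-1)/2\rfloor,\qquad D^*=p+qs.$$
We let $\alpha$ range over $[\alpha_-,\alpha_+]\subset(1,\infty)$ and assume throughout that
$$\beta<p(\alpha_-+1),\qquad\alpha_++\beta<D^*. \tag{2}$$
The first inequality holds whenever $\beta\le\alpha_-$, that is, $\rho\ge-1$. The second is the smoothness requirement. Student, symmetric stable and centred Fréchet laws with $\gamma<1$ satisfy $\mathcal S$ for every $s$ and a suitable $L$.

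The letter $C$ denotes finite positive constants that depend only on $m,s,\beta,L,\alpha_\pm,\kappa,M$. Unless stated otherwise, $\alpha$, $F$, $g$, $\sigma$ and the design may change with $n$, so that asymptotic statements are uniform.

### 2.1. Failure of residual-based estimators

Residuals standardised by the mean and the mean absolute deviation of their own group are bounded by $m$. Leaving one observation out removes this bound but creates a spurious tail.

**Proposition 2.1.** *Assume exact replicates and a fixed $F\in\mathcal F(\alpha)$ with $(m-2)\gamma<1$. Let $\widehat\varepsilon_i=(Y_{im}-\overline Y_i)/S_i$, where $\overline Y_i$ and $S_i$ are the mean and the mean absolute deviation of $Y_{i1},\dots,Y_{i,m-1}$. If $k\to\infty$ and $k/n\to0$, the Hill estimator based on the $k$ largest $\widehat\varepsilon_i$ converges in probability to $1/(m-2)>\gamma$.*

This is the phenomenon described in [10, 17]. We include it as a point of comparison.

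### 2.2. Intermediate step: a signed tail statistic

Let $\psi$ be the Legendre polynomial of degree $s$ on $[-1,1]$, extended by 0. Thus $|\psi|\le1$ and $\int y^l\psi(y)\,dy=0$ for $l<s$. Let $\Lambda(da,db)=b^{-2}da\,db$ on $\mathbb H=\mathbb R\times(0,\infty)$, and define
$$K_{a,b}(y)=\prod_{j\le q}\psi\Big(\frac{y_j-a}b\Big)\prod_{q<j\le m-1}\mathbb 1\{|y_j-a|\le b\},$$
$$T_t(y)=\int_QK_{a,b}(y)\,\mathbb 1\{y_m>a+tb\}\,d\Lambda.$$
In model $(M_1)$ we take $Q=\mathbb H$, which makes $T_t$ location-scale invariant. In model $(M_2)$ we take $Q=[-R,R]\times[1/R,R]$. The variance of $T_t$ is governed by
$$V_\alpha(t)=t^{-p}\int_1^ty^{p-\alpha-1}dy\ \text{ in }(M_1),\qquad V_\alpha(t)=t^{-\min(\alpha,\,m-1+\kappa)}\ \text{ in }(M_2).$$
In $(M_1)$, $V_\alpha(t)$ has order $t^{-\min(\alpha,p)}$ if $\alpha\ne p$, and equals $t^{-\alpha}\log t$ if $\alpha=p$.

A bar denotes an average over the $n$ groups, and $J=\lceil\beta\rceil-1$. Our first result is a Breiman-type expansion that needs no moment of $\sigma$.

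**Theorem 2.1.** *Assume (2). There are $\eta_0\in(0,1/2]$ and $R\ge1$, depending only on the fixed constants, such that the following holds in either model when $\eta\le\eta_0$ and $F\in\mathcal F(\alpha)$. There are numbers $c_j$, not depending on $t$, with $c_0\ge1/C$ and $|c_j|\le C$, such that for $t\ge C$,*
$$\Big|\mathbb E\,\overline T_t-\sum_{j=0}^Jc_jt^{-\alpha-j}\Big|\le Ct^{-\alpha-\beta},\qquad\operatorname{Var}(\overline T_t)\le C\,\frac{V_\alpha(t)}n.$$

*Remark 1.* A scale estimator computed from $m-1$ observations falls below $h$ with probability of order $h^{m-2}$. The mixing measure behind $\mathbb E\,\overline T_t$ gives mass $O(h^{D^*})$ to scales below $h$. Each derivative of $f$ is thus worth $q$ further replicates for the mean of the statistic, though not for its variance.

From now on $R$ is as in Theorem 2.1, and $\eta\le\eta_0$, where $\eta_0$ may be decreased. We remove the terms with $j\ge1$ by Richardson extrapolation, as in the generalised jackknife [8]. Write
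$$\Pi_0(z)=\prod_{j=1}^J\frac{z-2^{-j}}{1-2^{-j}}=\sum_{l=0}^Jd_lz^l,\qquad G_i(\vartheta;t)=\sum_{l=0}^Jd_l\,2^{l\vartheta}\,T_{2^lt}(Y_i),$$
$$U_i(\vartheta)=2^\vartheta G_i(\vartheta;2t)-G_i(\vartheta;t).$$
Let $\widehat\alpha$ be the largest real zero of $\overline U$, which is a polynomial in $2^\vartheta$. Set $\widehat\alpha=2$ if there is no largest zero or if it does not exceed 1. Put $\widehat\gamma=1/\widehat\alpha$. When $\beta\le1$, the zero is simply $\log_2(\overline T_t/\overline T_{2t})$. Finally, let
$$\widehat{\mathrm{se}}=\widehat\gamma^{\,2}\,\frac{\{\sum_iU_i(\widehat\alpha)^2\}^{1/2}}{|\sum_iU_i'(\widehat\alpha)|},\qquad\omega_n=t^\alpha\sqrt{V_\alpha(t)/n}.$$

**Theorem 2.2.** *Under the conditions of Theorem 2.1, let $t=t(n)\to\infty$ with $\omega_n\to0$.*

*(i) In either model, $\widehat\gamma-\gamma=O_{\mathbb P}(t^{-\beta}+\omega_n)$.*

*(ii) In model $(M_1)$, if moreover $t^{-\beta}=o(\omega_n)$, then $\widehat{\mathrm{se}}$ has exact order $\omega_n$ in probability and*
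$$(\widehat\gamma-\gamma)/\widehat{\mathrm{se}}\xrightarrow{d}\mathcal N(0,1).$$

*Remark 2.* Condition (1) asks for standardisation errors of order $o(k^{-1/2})$. Here locations and scales are never estimated, and a fixed discrepancy $\eta$ within groups does not affect the order of the bias. It changes the coefficients $c_j$ but not the exponents.

### 2.3. Extrapolation for extreme conditional expectile estimation

The conditional expectile at a point $x$ is $\xi_\tau(Y|x)=g(x)+\sigma(x)\xi_\tau(\varepsilon)$. Since $g(x)$ and $\sigma(x)$ are unrestricted, some data at $x$ are needed. Suppose that we have $N$ further independent groups $Y_1^*,\dots,Y_N^*$, each made of $m-1$ observations at $x$, with overall mean $\overline Y^*$. Define
$$\widehat I=\frac1N\sum_{i=1}^N\int_{b>h}b^{-\widehat\alpha}K_{a,b}(Y_i^*)\,d\Lambda,\qquad h=N^{-1/(2D^*)},$$
$$\widehat\xi^{\,\star}_{\tau'}(Y|x)=\overline Y^*+t\left(\frac{\overline G(\widehat\alpha;t)}{\widehat I\,(\widehat\alpha-1)(1-\tau')}\right)^{\widehat\gamma}.$$
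The value of the estimator is immaterial when the bracket is not positive. This is a Weissman-type extrapolation, which uses the relationship between extreme expectiles and quantiles [2].

**Theorem 2.3.** *Work in $(M_1)$ with exact replicates, with $F$, $g(x)$ and $\sigma(x)$ fixed, under the conditions of Theorem 2.2(ii). Assume that $N\to\infty$, $N\le n$, $n(1-\tau_n')=O(1)$ and $\omega_n\log(1-\tau'_n)\to0$. Then*
$$\widehat\xi^{\,\star}_{\tau_n'}(Y|x)\big/\xi_{\tau_n'}(Y|x)\xrightarrow{\mathbb P}1.$$
*Let $\zeta=(D^*-\alpha)/(2D^*)$ and $\lambda_n=\log\{t^{-\alpha}/(1-\tau_n')\}$. If moreover $N^{-\zeta}=O(\omega_n)$, then*
$$\frac1{\lambda_n\,\widehat{\mathrm{se}}}\left(\frac{\widehat\xi^{\,\star}_{\tau_n'}(Y|x)}{\xi_{\tau_n'}(Y|x)}-1\right)\xrightarrow{d}\mathcal N(0,1).$$

*Remark 3.* For consistency, $N$ may diverge arbitrarily slowly, so the local sample need contain no observation anywhere near the target level. The coefficient $c_0$ is the product of $c_F$ and a functional of the density that is homogeneous under scaling. Dividing by $\widehat I$ cancels this functional and supplies the factor $\sigma(x)^\alpha$.

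## 3. Optimal rates of convergence

For large $n$, let $t_n(\alpha)>1$ solve $t^{2\alpha+2\beta}V_\alpha(t)=n$, and put $r_n(\gamma)=t_n(\alpha)^{-\beta}$. Let $D=m-2$ in $(M_1)$ and $D=m-1+\kappa$ in $(M_2)$. For fixed $\gamma$,
$$r_n(\gamma)\asymp n^{-|\rho|/\{1+2|\rho|+(1-D\gamma)_+\}},$$
except that $n$ is replaced by $n/\log n$ in $(M_1)$ when $D\gamma=1$.

### 3.1. Upper bound

Compute a pilot estimate $\widetilde\alpha$ with $t=\exp\sqrt{\log n}$, and project it onto $[\alpha_-,\alpha_+]$. Then compute $\widehat\gamma$ with $t$ equal to the smallest power of 2 exceeding $t_n(\widetilde\alpha)$.

**Theorem 3.1.** *Under the conditions of Theorem 2.1, this estimator satisfies $\widehat\gamma-\gamma=O_{\mathbb P}(r_n(\gamma))$, uniformly over either model and over $F\in\bigcup_{\alpha_-\le\alpha\le\alpha_+}\mathcal F(\alpha)$.*

### 3.2. Lower bounds

**Theorem 3.2.** *Let $1/\gamma_0\in(\alpha_-,\alpha_+)$, and let $L$ be large enough given $\gamma_0$, $\beta$ and $s$. In either model, there is $c>0$ such that*
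$$\liminf_{n\to\infty}\ \inf_{\widetilde\gamma}\ \sup\ \mathbb P\big(|\widetilde\gamma-\gamma|\ge c\,r_n(\gamma_0)\big)\ge\frac14.$$
*The infimum is over all estimators, invariant or not. The supremum is over configurations of the model with exact replicates, and over $F\in\mathcal F(1/\gamma)$ with $|\gamma-\gamma_0|\le r_n(\gamma_0)$.*

**Proposition 3.1.** *Let $m=2$, with exact replicates and unrestricted $(g_i,\sigma_i)$. For any $n$, any test between two given continuous noise laws has maximal error probability at least $1/2$. In particular, no estimator of $\gamma$ is uniformly consistent.*

*Remark 4.* With observed errors, the optimal rate is $n^{-|\rho|/(1+2|\rho|)}$ [9]. Unrestricted locations and scales therefore cost nothing in rate exactly when $m>2+1/\gamma$.

As an example, take Student noise with four degrees of freedom, for which $\gamma=1/4$ and $\beta=2$. For $m=3,4,5$, the residual-based Hill estimator converges to $1$, $1/2$ and $1/3$. Our estimator converges to $1/4$, and in $(M_1)$ its rates are $n^{-2/11}$, $n^{-1/5}$ and $n^{-2/9}$. The rate is $(n/\log n)^{-1/4}$ for $m=6$, and it is the oracle rate $n^{-1/4}$ for $m\ge7$.

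*Remark 5.* Model $(M_2)$ links this to the bounded case of [7, Remark 2]. Knowing that a positive fraction of the groups has bounded location and log-scale is worth one replicate. Each moment of $\sigma$ is worth one more.

## 4. Discussion and perspectives

The tail of the noise can be recovered without estimating the regression model. Three replicates give consistency, and further replicates improve the rate until it reaches that of observed errors.

Several restrictions remain. We do not know whether the smoothness requirement in (2) is optimal, and $\mathcal S$ excludes densities with a jump. The rate-optimal tuning uses $\beta$, and we have not studied adaptation to it. The tolerance $\eta_0$ is not quantified. The scales must be exogenous, which excludes GARCH volatilities. The lower bound in $(M_1)$ uses very widely spread locations and scales, so $(M_2)$ is the more relevant benchmark for i.i.d. covariates. We have not carried out a finite-sample study.

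## References

[1] Ahmad, A. A., Deme, E. H., Diop, A., Girard, S. and Usseglio-Carleve, A. (2020). Estimation of extreme quantiles from heavy-tailed distributions in a location-dispersion regression model. *Electron. J. Stat.* **14** 4421–4456.

[2] Bellini, F. and Di Bernardino, E. (2017). Risk management with expectiles. *Eur. J. Finance* **23** 487–506.

[3] Breiman, L. (1965). On some limit theorems similar to the arc-sin law. *Theory Probab. Appl.* **10** 323–331.

[4] de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction.* Springer.

[5] Einmahl, J. H. J., de Haan, L. and Zhou, C. (2016). Statistics of heteroscedastic extremes. *J. R. Stat. Soc. B* **78** 31–51.

[6] Einmahl, J. H. J. and He, Y. (2023). Extreme value inference for heterogeneous power law data. *Ann. Statist.* **51** 1331–1356.

[7] Girard, S., Stupfler, G. and Usseglio-Carleve, A. (2021). Extreme conditional expectile estimation in heavy-tailed heteroscedastic regression models. *Ann. Statist.* **49** 3358–3382.

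[8] Gomes, M. I., Martins, M. J. and Neves, M. (2000). Alternatives to a semi-parametric estimator of parameters of rare events: the jackknife methodology. *Extremes* **3** 207–229.

[9] Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12** 1079–1084.

[10] Hotelling, H. (1961). The behavior of some standard statistical tests under nonstandard conditions. *Proc. Fourth Berkeley Symp.* **1** 319–359.

[11] Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics.* Wiley.

[12] Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

[13] Morozov, V. (2022). Inference on extreme quantiles of unobserved individual heterogeneity. arXiv:2210.08524.

[14] Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

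[15] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

[16] Velthoen, J., Cai, J. J., Jongbloed, G. and Schmeits, M. (2019). Improving precipitation forecasts using extreme quantile regression. *Extremes* **22** 599–622.

[17] Zholud, D. (2014). Tail approximations for the Student t-, F-, and Welch statistics for non-normal and not necessarily i.i.d. random variables. *Bernoulli* **20** 2102–2130.

## Appendix A: General theory: Auxiliary results and their proofs

Let $e_{ij}=(Y_{ij}-g_i)/\sigma_i$. Then $e_{im}=\varepsilon_{im}$, and each $e_{ij}$ is an affine image of $\varepsilon_{ij}$ whose coefficients are within $\eta\le1/2$ of those of the identity. Its density $f_{ij}$ satisfies $\mathcal S$ with $C$ in place of $L$, and
$$|f_{ij}(y)-f(y)|\le C\eta\langle y\rangle^{-\alpha}.$$
Let $w_i(a,b)=\mathbb E\,K_{a,b}(e_i)$, and let $w$ be the same function when $\eta=0$. Since $q$ is even and $|\psi|\le1$,
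$$w(a,b)\ge\big|\mathbb E\,\psi((\varepsilon-a)/b)\big|^{m-1}\ge0.$$
Put $I(F)=\int b^{-\alpha}w\,d\Lambda$ and
$$H(a,b)=b^{-\alpha}(1+\langle a\rangle/b)^\beta+(|a|/b)^{\alpha+\beta}\,\mathbb 1\{|a|>2b\}.$$

**Lemma A.1.** *Let $E=(m-1)(\alpha+1)$.*

*(i) Both $|w_i|$ and $w$ are at most $C\overline w$, where*
$$\overline w(a,b)=\begin{cases}b^{D^*+1}\langle a\rangle^{-E}&\text{if } b\le1,\\ 1&\text{if } b>1,\ |a|\le2b,\\ b^{m-1}|a|^{-E}&\text{if } b>1,\ |a|>2b.\end{cases}$$
*Moreover $\int H\overline w\,d\Lambda\le C$, and the part of this integral outside $[-r,r]\times[1/r,r]$ tends to 0 as $r\to\infty$, uniformly in $\alpha$.*

*(ii) As $\eta\to0$, $\int b^{-\alpha}|w_i-w|\,d\Lambda\to0$ uniformly.*

*(iii) For each $b>0$, $\int w(a,b)\,da>0$. Moreover $I(F)\ge1/C$.*

*Proof.* (i) For $b\le1$, Taylor's formula and the vanishing moments of $\psi$ give
$$|\mathbb E\,\psi((e_{ij}-a)/b)|\le Cb^{1+s}\langle a\rangle^{-\alpha-1},$$
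while $\mathbb P(|e_{ij}-a|\le b)\le Cb\langle a\rangle^{-\alpha-1}$. For $b>1$, this probability is at most 1, and it is at most $Cb|a|^{-\alpha-1}$ when $|a|>2b$. Multiplying the $m-1$ factors gives the bound by $\overline w$.

On the three regions, $H$ is at most $C(\langle a\rangle/b)^{\alpha+\beta}$, $Cb^{-\alpha}$ and $C(|a|/b)^{\alpha+\beta}$ respectively. By (2), $E-\alpha-\beta=1+p(\alpha+1)-\beta>1$, so the integrals in $a$ converge. What remains is
$$\int_0^1b^{D^*-\alpha-\beta-1}db,\qquad\int_1^\infty b^{-\alpha-1}db,\qquad\int_1^\infty b^{-(m-1)\alpha-1}db.$$
All these integrals converge uniformly in $\alpha$, again by (2).

(ii) Since $\|f_{ij}-f\|_1\le C\eta$, we have $|w_i-w|\le C\min(\eta,\overline w)$. Apply (i).

(iii) If $w(\cdot,b)=0$ almost everywhere, then $a\mapsto\mathbb E\,\psi((\varepsilon-a)/b)$ vanishes almost everywhere. Taking Fourier transforms gives $\widehat f(u)\widehat\psi(-bu)=0$ for all $u$. This is impossible, because $\widehat f\neq0$ near 0 and $\widehat\psi$ is a nonzero entire function. This argument applies to any probability density.

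By $\mathcal S$ and the Arzelà–Ascoli theorem, the densities in our classes form a relatively compact subset of $L^1$. If $I(F_n)\to0$, take an $L^1$ limit point. By Fatou's lemma its function $w$ vanishes almost everywhere, a contradiction. ∎

For the group under consideration, put $\Delta=e_{im}-e_{i,m-1}$ and $Z=((e_{ij}-e_{i,m-1})/\Delta)_{j\le p}$. We write $|\cdot|$ for the supremum norm. On $\{\Delta>0\}$, the vector $Z$ has the sub-probability density
$$\phi_i(z)=\iint_{y>\mu}(y-\mu)^pf_{i,m-1}(\mu)f(y)\prod_{j\le p}f_{ij}\big(\mu+(y-\mu)z_j\big)\,dy\,d\mu. \tag{3}$$

**Lemma A.2.** *For $t\ge C$ and $r\in\{1,2,4\}$, we have $n^{-1}\sum_i\mathbb E|T_t(Y_i)|^r\le CV_\alpha(t)$. The same bound holds with $|K_{a,b}|$ in place of $K_{a,b}$.*

*Proof.* *Model $(M_1)$.* The measure $\Lambda$ is invariant under $(a,b)\mapsto(g_i+\sigma_ia,\sigma_ib)$, so $T_t(Y_i)=T_t(e_i)$. The integrand vanishes unless
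$$|a-e_{i,m-1}|\le b\quad\text{and}\quad|Z||\Delta|/2\le b<\Delta/(t-1).$$
Hence
$$|T_t(e_i)|\le2\log_+\!\big(4/(t|Z|)\big)\,\mathbb 1\{\Delta>0\}.$$
Condition on the last two errors, and use the boundedness of the densities and $\mathbb P(|\Delta|>y)\le Cy^{-\alpha}$. For $t\ge2$ this gives
$$\mathbb P(\Delta>0,|Z|\le1/t)\le C\,\mathbb E\min(1,|\Delta|/t)^p\le CV_\alpha(t).$$
The identity $V_\alpha(t)=\log t\int_0^1t^{-\theta\alpha-(1-\theta)p}d\theta$, together with $\min(\alpha,p)\ge1$, shows that $V_\alpha(\lambda t)\le C\lambda^{-1/2}V_\alpha(t)$ for $\lambda\ge1/4$ and $t\ge8$. Therefore
$$\mathbb E|T_t(e_i)|^r\le C\int_0^\infty y^{r-1}V_\alpha(te^y/4)\,dy\le CV_\alpha(t).$$

*Model $(M_2)$.* Let $t\ge16R^2$. Then $|T_t(Y_i)|\le C\,\mathbb 1_{A_i}$, where
$$A_i=\{|Y_{ij}|\le2R\text{ for all }j<m,\ \ Y_{im}>t/(2R)\}.$$
Put $\overline\sigma_i=\max(\sigma_i,1)$. Each event $\{|Y_{ij}|\le2R\}$ has probability at most $C/\overline\sigma_i$.

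If $|g_i|\le t/(4R)$, the condition on $Y_{im}$ has probability at most $C\min(1,\sigma_i/t)^\alpha$. If $|g_i|>t/(4R)$, the event $\{|Y_{i1}|\le2R\}$ confines $e_{i1}$ to an interval of length $4R/\sigma_i$ at distance at least $t/(8R\sigma_i)$ from 0. It then has probability at most $C\sigma_i^{-1}\min(1,\sigma_i/t)^{\alpha+1}$. In both cases,
$$\mathbb P(A_i)\le C\,\overline\sigma_i^{\,-(m-1)}\min(1,\overline\sigma_i/t)^\alpha\le C\,\overline\sigma_i^{\,\kappa}\,t^{-\min(\alpha,\,m-1+\kappa)}.$$
Averaging over $i$ completes the proof. ∎

**Lemma A.3.** *In $(M_1)$, for $\eta$ small enough and $t\ge C$, we have $\mathbb E\,U_i(\alpha)^2\ge V_\alpha(t)/C$.*

*Proof.* By $\mathcal S$, there is an interval $[y_0-2h_0,y_0+2h_0]$, with $|y_0|\le C$ and $h_0\ge1/C$, on which $f\ge1/C$. For small $\eta$ the same is true of all the $f_{ij}$. Restrict (3) to $|\mu-y_0|\le h_0$ and $y-\mu\le h_0t/4$. By $\mathcal T$, $\mathbb P(y<\varepsilon\le2y)\ge y^{-\alpha}/C$ for $y\ge C$. So, for $|z|\le4/t$,
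$$\phi_i(z)\ge C^{-1}\,\mathbb E[\varepsilon^p;\ C\le\varepsilon\le t/C]\ge t^pV_\alpha(t)/C.$$
Write $(z-1)\Pi_0(z)=\sum_l\pi_lz^l$, so that $U_i(\alpha)=\sum_l\pi_l2^{l\alpha}T_{2^lt}(e_i)$ and $\pi_0\ne0$. By invariance and a change of variables,
$$\mathbb E\,U_i(\alpha)^2\ge\frac{V_\alpha(t)}C\int_{|z|\le4}\Big(\sum_l\pi_l2^{l\alpha}T_{2^lt}(z,0,t)\Big)^2dz.$$
For $z\ne0$, dominated convergence gives $T_{2^lt}(z,0,t)\to\Psi(2^lz)$ as $t\to\infty$, where
$$\Psi(z)=\int_{b<1}K_{a,b}(z,0)\,d\Lambda.$$
The function $\Psi$ vanishes for $|z|>2$. It is not almost everywhere zero, because its expectation at the differences $(\varepsilon_j-\varepsilon_{m-1})_{j\le p}$ is $\int_{b<1}w\,d\Lambda>0$.

Let $\varrho$ be the essential supremum of $|z|$ on $\{\Psi\ne0\}$. On $\varrho/2<|z|\le\varrho$, the sum $\sum_l\pi_l2^{l\alpha}\Psi(2^lz)$ equals $\pi_0\Psi(z)$ almost everywhere, whatever the value of $\alpha$. Fatou's lemma concludes the proof. ∎

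## Appendix B: General theory: Proofs of the main results

*Proof of Proposition 2.1.* Since $p<\alpha$, we have $\mathbb E|\varepsilon|^p<\infty$. The density (3), which does not depend on $i$, is then bounded and continuous, and $\phi(0)>0$.

On $\{\Delta\le0\}$ we have $\widehat\varepsilon_i\le m$. On $\{\Delta>0\}$ we have $\widehat\varepsilon_i=(1-\overline Z)/S(Z)$, where $\overline z$ and $S(z)$ are the mean and the mean absolute deviation of $(z,0)$. The function $S$ is a norm on $\mathbb R^p$. Hence
$$t^p\,\mathbb P(\widehat\varepsilon_i>t)=\int\phi(z/t)\,\mathbb 1\{S(z)<1-\overline z/t\}\,dz\to\phi(0)\operatorname{vol}\{S<1\}>0.$$
The $\widehat\varepsilon_i$ are thus i.i.d. with extreme value index $1/p$. For such samples the Hill estimator is consistent [4, Theorem 3.2.2]. ∎

*Proof of Theorem 2.1.* The variance bound is Lemma A.2. That lemma also justifies Fubini's theorem, which gives
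$$\mathbb E\,T_t(Y_i)=\int_{Q_i}\overline F(a+tb)\,w_i(a,b)\,d\Lambda,\qquad Q_i=\{(a,b):(g_i+\sigma_ia,\sigma_ib)\in Q\}.$$
We claim that, for $t\ge4$ and all $(a,b)$,
$$\Big|\overline F(a+tb)-c_F\sum_{j=0}^J\binom{-\alpha}ja^j(tb)^{-\alpha-j}\Big|\le Ct^{-\alpha-\beta}H(a,b). \tag{4}$$
The inequality in $\mathcal T$ extends to all $y>0$, with $C$ in place of $L$. If $|a|\le tb/2$, this and Taylor's formula bound the left-hand side of (4) by $C(tb)^{-\alpha-\beta}\langle a\rangle^\beta$. If $|a|>tb/2$, then $|a|>2b$ and $\overline F\le1\le(2|a|/(tb))^{\alpha+\beta}$. Each term of the sum is then at most $C(tb)^{-\alpha}(|a|/(tb))^\beta$. This proves (4).

Integrate (4) and use Lemma A.1(i). We obtain
$$\mathbb E\,T_t(Y_i)=\sum_{j=0}^Jc_{ij}t^{-\alpha-j}+O(t^{-\alpha-\beta}),\qquad c_{ij}=c_F\binom{-\alpha}j\int_{Q_i}a^jb^{-\alpha-j}w_i\,d\Lambda, \tag{5}$$
with $|c_{ij}|\le C$. Let $c_j$ be the average of the $c_{ij}$ over $i$.

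It remains to bound $c_0$ from below. By Lemma A.1(ii), replacing $w_i$ by $w\ge0$ changes $c_{i0}$ by an amount that tends to 0 uniformly with $\eta$. In $(M_1)$, this replacement gives $c_FI(F)$ for every group. In $(M_2)$, it gives a nonnegative number for every group. For the at least $n/M$ groups with bounded $g_i$ and $\log\sigma_i$, the set $Q_i$ contains any prescribed compact subset of $\mathbb H$ once $R$ is large. The number is then at least $c_FI(F)/2$, by Lemma A.1(i) and (iii). In both models, $c_0\ge1/C$ for small $\eta$. ∎

*Proof of Theorem 2.2.* (i) By Theorem 2.1, $(2^lt)^\alpha\,\overline T_{2^lt}/c_0\to1$ in probability for each $l\le J+1$. So $t^\alpha\overline U(\vartheta)/c_0$ is a polynomial of degree $J+1$ in $z=2^{\vartheta-\alpha}$, whose coefficients converge to those of $(z-1)\Pi_0(z)$. The roots of this limit are $1,1/2,\dots,2^{-J}$, and they are simple. Hence $\widehat\alpha-\alpha\to0$ in probability. Since $\Pi_0(1)=1$, we also have
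$$\overline U{}'(\vartheta)=c_0t^{-\alpha}(\log2+o_{\mathbb P}(1))$$
uniformly for $\vartheta$ between $\alpha$ and $\widehat\alpha$. The mean value theorem gives
$$\widehat\alpha-\alpha=-\frac{t^\alpha\,\overline U(\alpha)}{c_0\log2}\,(1+o_{\mathbb P}(1)). \tag{6}$$
The polynomial $(z-1)\Pi_0(z)$ vanishes at each $2^{-j}$ with $j\le J$. By (5), $\mathbb E\,U_i(\alpha)=O(t^{-\alpha-\beta})$. Also $\operatorname{Var}\overline U(\alpha)\le CV_\alpha(t)/n$. Part (i) follows from (6).

(ii) Let $B_n^2=\sum_i\operatorname{Var}U_i(\alpha)$. Since $V_\alpha(t)\ge t^{-\alpha}/C$, the squared means are $o(V_\alpha(t))$. Lemmas A.2 and A.3 then give $B_n^2\asymp nV_\alpha(t)$. The same inequality and $\omega_n\to0$ imply $nV_\alpha(t)\to\infty$. By Lemma A.2,
$$B_n^{-4}\sum_i\mathbb E\,U_i(\alpha)^4\le C/(nV_\alpha(t))\to0.$$
This is Lyapunov's condition. By Chebyshev's inequality, it also yields $\sum_iU_i(\alpha)^2/B_n^2\to1$ in probability.

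The bias satisfies $\sum_i\mathbb E\,U_i(\alpha)/B_n=O(t^{-\beta}/\omega_n)\to0$. Hence $\sum_iU_i(\alpha)/B_n$ is asymptotically standard normal. Finally, with probability tending to 1,
$$\sum_i\big(U_i(\widehat\alpha)-U_i(\alpha)\big)^2\le C(\widehat\alpha-\alpha)^2\sum_{i,l}T_{2^lt}(Y_i)^2=o_{\mathbb P}(B_n^2).$$
Thus $\widehat{\mathrm{se}}=\gamma^2t^\alpha B_n/(nc_0\log2)\,(1+o_{\mathbb P}(1))$, which has order $\omega_n$. Combine this with (6) and $\widehat\gamma-\gamma=-\gamma\widehat\gamma\,(\widehat\alpha-\alpha)$. ∎

*Proof of Theorem 2.3.* Constants may now depend on $\sigma(x)$. We have $\omega_n^2\ge t^\alpha/(Cn)$, so $nt^{-\alpha}\to\infty$ and $\lambda_n\to\infty$. The assumptions also give $\omega_n\lambda_n\to0$ and $\omega_n\log n\to0$.

With exact replicates, $c_0=c_FI(F)$. Since $\Pi_0(1)=1$ and $\Pi_0(2^{-j})=0$ for $1\le j\le J$, Theorems 2.1 and 2.2 yield
$$t^\alpha\,\overline G(\widehat\alpha;t)=c_FI(F)+O_{\mathbb P}(\omega_n).$$

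Next, condition on $\widehat\alpha$, which is independent of the $Y_i^*$. With probability tending to 1, $|\widehat\alpha-\alpha|\le1/\log n$. The summands of $\widehat I$ are then bounded by $Ch^{-\alpha}$. By invariance of $\Lambda$,
$$\int b^{-\alpha}\,\mathbb E\,K_{a,b}(Y_1^*)\,d\Lambda=\sigma(x)^{-\alpha}I(F).$$
By Lemma A.1(i), restricting this integral to $b>h$ costs $O(h^{D^*-\alpha})$, and replacing $\alpha$ by $\widehat\alpha$ costs $O(|\widehat\alpha-\alpha|)$. Since $N^{-1/2}h^{-\alpha}=h^{D^*-\alpha}=N^{-\zeta}$,
$$\widehat I=\sigma(x)^{-\alpha}I(F)+O_{\mathbb P}(\omega_n+N^{-\zeta}).$$

Because $\varepsilon$ is centred, $\xi=\xi_\tau(\varepsilon)$ solves $(2\tau-1)\,\mathbb E(\varepsilon-\xi)_+=(1-\tau)\xi$. Condition $\mathcal T$ then gives
$$\xi^\alpha=\frac{c_F}{(\alpha-1)(1-\tau)}\big\{1+O(\xi^{-\beta}+1-\tau)\big\}.$$
At $\tau=\tau_n'$ we have $\xi\ge n^\gamma/C$ and $n^\gamma/t\to\infty$, so the remainder is $O(\omega_n)$.

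Put $B=c_F\sigma(x)^\alpha/(\alpha-1)$ and $\widehat S=\widehat\xi^{\,\star}_{\tau_n'}(Y|x)-\overline Y^*$. We have shown that
$$\log\widehat S=\log t+\widehat\gamma\,(\lambda_n+\log B)+O_{\mathbb P}(\omega_n+N^{-\zeta}),$$
$$\log(\sigma(x)\xi)=\log t+\gamma\,(\lambda_n+\log B)+O(\omega_n).$$

Finally, consider $(\overline Y^*-g(x))/\xi$. It is $O_{\mathbb P}(N^{-1/2})$ if $\gamma<1/2$. If $\gamma\ge1/2$, it is $O_{\mathbb P}(n^{-1/2})=O_{\mathbb P}(\omega_n)$. Therefore
$$\frac{\widehat\xi^{\,\star}_{\tau_n'}(Y|x)}{\xi_{\tau_n'}(Y|x)}-1=\lambda_n(\widehat\gamma-\gamma)(1+o_{\mathbb P}(1))+O_{\mathbb P}(\omega_n+N^{-\zeta}).$$
Both assertions follow from Theorem 2.2(ii). ∎

## Appendix C: Optimal rates: Auxiliary results and their proofs

Let $\alpha=1/\gamma_0$. Constants may now depend on $\gamma_0$, but not on $L$.

Let $f_0$ be a smooth even density that is nonincreasing on $[0,\infty)$ and equal to $c^*\alpha|y|^{-\alpha-1}$ for $|y|\ge1$. For $u$ large and $\epsilon\in(0,1]$, set $\delta=\epsilon u^{-\beta}$. Take a smooth $\chi$ with values in $[0,1]$, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Take also a smooth nonzero $\chi_0\ge0$ supported in $[1,2]$. Define
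$$f_1=f_0(1+\ell),\qquad\ell(y)=\ell_0(|y|/u),\qquad\ell_0(z)=\chi(z)(z^{-\delta}-1)+c_\delta\chi_0(z),$$
where $c_\delta=O(\delta)$ is chosen so that $\int\ell f_0=0$. For large $u$, $f_1$ is an even density, and
$$|\ell|\le1,\qquad|\ell(y)|\le C\delta\,\big(1+\log(|y|/u)\big)\,\mathbb 1\{|y|>u\}. \tag{7}$$

**Lemma C.1.** *For $L$ and $u$ large enough, $f_0\in\mathcal F(\alpha)$ and $f_1\in\mathcal F(\alpha+\delta)$.*

*Proof.* The first claim is clear. For $|y|\ge2u$, $f_1(y)=c^*\alpha u^\delta|y|^{-\alpha-\delta-1}$. Since $u^\delta\to1$, condition $\mathcal S$ follows.

Put $c_{F_1}=c^*u^\delta\alpha/(\alpha+\delta)$. Then $\mathcal T$ holds with no remainder for $y\ge2u$. For $1\le y\le2u$, (7) gives $\overline F_1(y)=c^*y^{-\alpha}(1+O(\delta))$. Hence
$$y^{\alpha+\delta}\,\overline F_1(y)/c_{F_1}=1+O\big(\delta(1+|\log(y/u)|)\big)=1+O(y^{-\beta}),$$
because $z^\beta(1+|\log z|)$ is bounded on $(0,2]$. ∎

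For a single group, let $\Theta\in\mathbb S^p$ be the direction of $(\varepsilon_j-\varepsilon_m)_{j<m}$, and let $S$ be the Euclidean length of this vector. The next lemma is an instance of the Hunt–Stein argument [12, Chapter 8].

**Lemma C.2.** *Let $g$ and $\log\sigma$ be independent and uniform on $[-e^{2B},e^{2B}]$ and $[-B,B]$. Represent the group $(g+\sigma\varepsilon_j)_{j\le m}$ bijectively as $(g+\sigma\varepsilon_m,\ \log\sigma+\log S,\ \Theta)$. For any continuous noise law and $m\ge2$, the total variation distance between the law of this triple and that of $(g,\log\sigma,\Theta)$ tends to 0 as $B\to\infty$.*

*Proof.* Given the errors, the distance is at most $\min(1,\ |\varepsilon_m|e^{-B}+|\log S|/B)$. Apply dominated convergence. ∎

**Lemma C.3.** *In $(M_1)$, let $W=\Theta$. In $(M_2)$, let $W=u^\nu(\varepsilon_1,\dots,\varepsilon_m)$, where $\nu$ is independent of the errors, $\mathbb P(\nu=l)=(1-\varpi)\varpi^l$ for $l\ge0$, and $\varpi=u^{-\kappa}/17$. In both cases, the chi-square divergence of the law of $W$ under $f_1$ from its law under $f_0$ satisfies*
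$$\chi^2\le C\delta^2u^{-2\alpha}/V_\alpha(u).$$

*Proof.* All expectations and norms are taken under $f_0$. The likelihood ratio of $W$ is $\mathbb E[\prod_j(1+\ell(\varepsilon_j))\,|\,W]$. Since $|\ell|\le1$, we have $|\prod_j(1+\ell(\varepsilon_j))-1|\le2^m\sum_j|\ell(\varepsilon_j)|$. Permuting the errors acts on $W$ by a measurable bijection. With $\xi=|\ell(\varepsilon_m)|$, it follows that
$$\chi^2\le C\,\|\mathbb E(\xi|W)\|_2^2.$$
By (7), $\mathbb E\,\xi\le C\delta u^{-\alpha}$ and $\mathbb E\,\xi^2\le C\delta^2u^{-\alpha}$. Jensen's inequality gives $\chi^2\le C\delta^2u^{-\alpha}$. This settles $(M_1)$ when $p>\alpha$, and $(M_2)$ when $D\ge\alpha$.

*Model $(M_2)$ with $D<\alpha$.* The joint density of $(\nu,W)$ is
$$q_l(y)=(1-\varpi)\varpi^lu^{-lm}\prod_jf_0(y_j/u^l).$$
We have $f_0(z/u)\ge f_0(z)$ for all $z$, and $f_0(z/u)=u^{\alpha+1}f_0(z)$ for $|z|>u$. So if $|y_m|>u^{l+1}$, then
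$$q_{l+1}(y)\ge\varpi u^{\alpha+1-m}q_l(y)=u^{\alpha-D}q_l(y)/17.$$
Summing over $l$ gives $\mathbb P(|\varepsilon_m|>u\,|\,W)\le17u^{D-\alpha}$. By the conditional Cauchy–Schwarz inequality,
$$\|\mathbb E(\xi|W)\|_2^2\le17u^{D-\alpha}\,\mathbb E\,\xi^2\le C\delta^2u^{D-2\alpha}.$$

*Model $(M_1)$ with $p<\alpha$.* Given $\varepsilon_m=y$, the density of $\Theta$ is
$$\varphi_y(\theta)=\int_0^\infty r^p\prod_{j<m}f_0(y+r\theta_j)\,dr.$$
The marginal density $\varphi=\int\varphi_yf_0(y)\,dy$ is at least $1/C$, as one sees by restricting to $|y|\le1$ and $r\le1$.

Keep one factor for which $|\theta_j|\ge(p+1)^{-1/2}$, and bound the others by $\|f_0\|_\infty$. This gives $\varphi_y\le C\,\mathbb E|\varepsilon-y|^p\le C|y|^p$ for $|y|\ge1$. Hence
$$\mathbb E(\xi|\Theta)\le C\int|\ell(y)||y|^pf_0(y)\,dy\le C\delta u^{p-\alpha}.$$
Multiplying by $\mathbb E\,\xi$ yields $\|\mathbb E(\xi|\Theta)\|_2^2\le C\delta^2u^{p-2\alpha}$.

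*Model $(M_1)$ with $p=\alpha$.* Let $A=\{\max_{j<m}|\varepsilon_j|\le\sqrt u\}$. By Jensen's inequality and independence,
$$\|\mathbb E(\xi\mathbb 1_{A^c}|\Theta)\|_2^2\le C\delta^2u^{-3\alpha/2}.$$
On $A\cap\{|\varepsilon_m|>u\}$, we have $\max_j|\Theta_j-\Theta_1|\le Cu^{-1/2}$. Fix a direction $\theta$ with this property. Restrict the double integral defining $\varphi(\theta)$ to $1\le r\le\sqrt u$ and $|y+r\theta_1|\le1$. There, $|y+r\theta_j|\le C$ for all $j$, and $f_0(y)\ge f_0(2r)$. So
$$\varphi(\theta)\ge C^{-1}\int_1^{\sqrt u}r^{p-\alpha-1}dr\ge(\log u)/C.$$
For $|y|>u$, let $\varphi_y^A$ be the sub-density of $\Theta$ on $A$, given $\varepsilon_m=y$. It integrates to at most 1. It is also at most $C|y|^p$, since only $r\le C|y|$ contributes. Thus $\int(\varphi_y^A)^2/\varphi\le C|y|^p/\log u$. Minkowski's integral inequality gives
$$\|\mathbb E(\xi\mathbb 1_A|\Theta)\|_2\le\frac C{\sqrt{\log u}}\int|\ell(y)||y|^{p/2}f_0(y)\,dy\le\frac{C\delta u^{-\alpha/2}}{\sqrt{\log u}}.$$
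This is the required bound, since $V_\alpha(u)=u^{-\alpha}\log u$. ∎

## Appendix D: Optimal rates: Proofs of the main results

*Proof of Theorem 3.1.* Let $\Phi_\alpha(t)=t^{2\alpha+2\beta}V_\alpha(t)$. It equals $t^{\alpha+2\beta}\int_{1/t}^1y^{p-\alpha-1}dy$ in $(M_1)$, and $t^{\alpha+2\beta+(\alpha-D)_+}$ in $(M_2)$. In both cases, $\Phi_\alpha(t)/t$ is increasing on $(1,\infty)$, and
$$\Phi_{\alpha'}(t)\le t^{2|\alpha'-\alpha|}\Phi_\alpha(t).$$
For large $n$ we have $t_n(\alpha)\le n$. Consequently, $|\alpha'-\alpha|\le1/\log n$ implies $t_n(\alpha')/t_n(\alpha)\in[e^{-2},e^2]$.

By Theorem 2.2(i), $\widetilde\alpha-\alpha=O_{\mathbb P}(e^{-\beta\sqrt{\log n}})=o_{\mathbb P}(1/\log n)$. With probability tending to 1, the selected $t$ is therefore one of a bounded number of deterministic values, each within a constant factor of $t_n(\alpha)$. At each of these values, both $t^{-\beta}$ and $\omega_n$ have order $r_n(\gamma)$. Apply Theorem 2.2(i) to each value, and take a union bound. ∎

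*Proof of Theorem 3.2.* We use the method of two fuzzy hypotheses [15, Section 2.7.4]. Take $u=t_n(1/\gamma_0)$ in Appendix C. The two extreme value indices $\gamma_0$ and $\gamma_1=1/(\alpha+\delta)$ satisfy
$$\epsilon\,r_n(\gamma_0)/C\le|\gamma_1-\gamma_0|\le r_n(\gamma_0).$$
By Lemma C.3 and the definition of $t_n$, we have $n\chi^2\le C\epsilon^2$. Fix $\epsilon$ so small that the total variation distance between $n$ copies of $W$ under $f_0$ and under $f_1$ is at most $1/16$. This is possible because that distance is at most $\{(1+\chi^2)^n-1\}^{1/2}$.

Use exact replicates at $n$ distinct covariate values, and draw the $(g_i,\sigma_i)$ independently from a prior that is the same under both hypotheses.

In $(M_1)$, take the prior of Lemma C.2. Choose $B$, depending on $n$, so that the distance in that lemma is at most $1/(32n)$ for both $f_0$ and $f_1$. The two laws of the full sample are then within $1/8$ in total variation.

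In $(M_2)$, take $g_i=0$ and $\sigma_i=u^{\nu_i}$, with $\nu_i$ as in Lemma C.3. The two laws of the sample are within $1/16$. Moreover,
$$\mathbb E[\sigma_i^\kappa\,\mathbb 1\{\nu_i\ge1\}]\le\sum_{l\ge1}17^{-l}=1/16.$$
By Markov's inequality, $n^{-1}\sum_i\sigma_i^\kappa\,\mathbb 1\{\nu_i\ge1\}\le1/2$ with prior probability at least $7/8$. On this event, at least half of the $\sigma_i$ equal 1 and $n^{-1}\sum_i\sigma_i^\kappa\le3/2$, so the configuration belongs to $(M_2)$.

In both models, any estimator makes an error of at least $|\gamma_1-\gamma_0|/2$ with probability at least $7/16$ under one of the two mixtures. Removing the configurations outside the model leaves probability at least $5/16>1/4$. ∎

*Proof of Proposition 3.1.* For $m=2$, $\Theta$ is the sign of $\varepsilon_1-\varepsilon_2$, which is uniform on $\{-1,1\}$ for every continuous noise law. By Lemma C.2, for fixed $n$, the total variation distance between the two mixture laws of the sample tends to 0 as $B\to\infty$. The sum of the two maximal error probabilities of any test is therefore at least 1. ∎
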